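# Noncomputable Optimal Recharging Policies under Stochastic Travel Costs and Nonlinear Charging Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The driver of an electric vehicle with uncertain energy use must decide at each station whether to stop and how much to recharge. In this paper, we ask whether an optimal rule for this decision can be computed at all. We consider an unending path of identical stations with discounted costs, rational data, and independent travel costs drawn from one finite distribution. The driver pays a stopping cost, a convex piecewise polynomial overcharging cost, a shortage penalty, and a convex polynomial cost $w(r)$ for recharging an amount $r$. If $w$ is linear, we show how to compute an optimal policy with finitely many thresholds. For every nonlinear $w$, we construct a single instance in which no algorithm reproduces the stopping decisions of any optimal policy. For quadratic $w$, this happens even with a linear overcharging cost. We also construct such an instance of the classical discounted single-item inventory model, with a concave ordering cost, a convex holding and backlogging cost, and a finite demand distribution. The negative results concern exact optimality in specially built instances.

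**Keywords:** electric vehicles; optimal recharging policies; stochastic inventory control; nonlinear ordering cost; undecidability

## 1 Introduction

The energy that an electric vehicle (EV) needs to reach the next station depends on traffic and weather, so recharging decisions must respond to the charge that actually remains. One would like the best response to be a threshold rule: stop when the charge falls below one level, and recharge to another. Failing that, one would at least like a program that finds it.

Sweda et al. (2017a) introduced a recharging model with a fixed stopping cost and a convex cost for charging the battery close to its capacity. They solved it for deterministic travel costs and formulated a stochastic version, for which they tested safety buffers but did not determine an optimal policy. They also pointed to inventory models with convex ordering costs as a natural way to represent battery wear. These are two different nonlinearities. The first depends on the charge level, and the second on the amount recharged.

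This paper shows that when both are present, an optimal policy need not have any finite description. The state is one fully observed number, the stations are identical, and the travel costs are independent with finitely many possible values. Nevertheless, there are instances in which an optimal policy exists, its cost is a known rational number, and every policy that a computer can execute costs strictly more.

The main contributions, all for discounted problems with rational data and finite distributions, are: *(i)* an algorithm that finds an optimal policy with finitely many thresholds when the cost $w$ of the amount recharged is linear and the overcharging cost is piecewise polynomial (Theorem 1); *(ii)* for every nonlinear convex nondecreasing polynomial $w$, an instance with no computable optimal policy (Theorem 2); *(iii)* such an instance with quadratic $w$ and a linear overcharging cost (Theorem 3); *(iv)* a proof that in these instances no computable lookahead guarantees the right first decision (Corollary 1); and *(v)* an instance with no computable optimal policy in the single-item inventory model with a concave ordering cost and a convex holding and backlogging cost, both piecewise quadratic (Theorem 4).

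The instances are finely tuned, and the EV instances include a leg that uses a full battery. They limit what general theorems and exact algorithms can achieve, but they do not obstruct approximation.

Section 2 reviews related work. Section 3 presents the model and treats linear $w$. Section 4 constructs the noncomputable instances, Section 5 extends the results to finite paths and to inventory control, and Section 6 concludes. Proofs are collected in Appendix A1.

## 2 Literature review

For deterministic travel costs, Baum et al. (2019) treat nonlinear charging curves in networks, and Dorfman et al. (2024) compute minimum-cost plans under linear prices. Sweda et al. (2017b) consider uncertain station availability. Spinelli et al. (2025) consider uncertain energy use, with a threshold policy imposed in advance.

The corresponding question in inventory theory is much older. Karlin (1958) describes optimal policies for convex ordering costs without a fixed cost, and Scarf (1960) proves that $(s,S)$ policies are optimal for a fixed plus linear cost. For concave ordering costs, Porteus (1971) obtains generalized $(s,S)$ policies when demands have one-sided Pólya densities. For general demand there are partial characterizations, including those of Benjaafar et al. (2018) for concave costs and Lu and Song (2014) for a fixed plus convex cost. Rossi et al. (2024) study the related problem with an order capacity. Theorem 4 shows that, for concave ordering costs and general demand, no complete characterization can be an effective one.

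Earlier lower bounds for inventory control concern running time. Halman et al. (2009) show that finite-horizon single-item stochastic inventory control is #P-hard, and they give a fully polynomial approximation scheme. Balaji et al. (2019) show that finite Markov decision processes with a horizon written in binary are EXPTIME-complete. Undecidability is known for partially observed processes (Madani et al. (2003)) and for the stability of multidimensional queueing systems (Gamarnik (2002)). We know of no earlier undecidability result for a fully observed single-item inventory or recharging model.

Our proof uses several known ideas. Storing counters in the exponents of one number is due to Minsky (1967). Letting an opponent challenge a player's claim about a counter is standard in timed games (see, e.g., Bouyer et al. (2006)). Papadimitriou and Tsitsiklis (1987) use decisions and chance moves as logical gates, and Nachbar and Zame (1996) obtain noncomputable best responses in discounted repeated games. Building costs around a prescribed policy follows Boldrin and Montrucchio (1986), and the integral in Lemma 3 is the usual way to implement a monotone rule (Rochet (1987)). What remains is to obtain multiplication, choice, and a finite program from one charge level and one stationary additive disturbance, while keeping the required convexity or concavity of every cost.

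## 3 Stochastic vehicle recharging problem

An EV with battery capacity $q_{max}$ travels along an unending path of identical stations. Recharging an amount $r$ from charge level $q$ costs

$$c(r,q)=sI_{\{r>0\}}+w(r)+F(q+r)-F(q),\qquad F(q)=f\big((q-\alpha q_{max})^+\big),\tag{1}$$

where $s$ is the stopping cost and $f$ is the overcharging cost. The energy used between two consecutive stations is called a *leg*. Legs are independent copies of a random variable $H$. Each unit of shortage costs $\beta$, and future costs are discounted by $\delta$. The value function on $[0,q_{max}]$ satisfies

$$V(q)=\min_{q\le y\le q_{max}}\Big\{c(y-q,q)+\delta E\big[\beta(H-y)^++V((y-H)^+)\big]\Big\}.\tag{2}$$

The driver *passes* the station if $y=q$ and *stops* otherwise. For $w(r)=\gamma r$, this is the stationary discounted form of equation (9) of Sweda et al. (2017a), except that we do not require the departure level to cover the mean leg.

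**Assumption 1** *The numbers $q_{max}>0$, $s,\beta\ge0$, and $\alpha,\delta\in(0,1)$ are rational. The leg $H$ takes finitely many rational values in $(0,q_{max}]$ with rational probabilities. The function $w$ is a polynomial that is convex and nondecreasing on $[0,q_{max}]$, with $w(0)=0$. The function $f$ is continuous, convex, increasing, and piecewise polynomial, with $f(0)=0$. All coefficients and breakpoints are rational.*

Throughout, "piecewise" means with finitely many pieces. The operator in (2) is a contraction on continuous functions, and its minimum is attained, so an optimal stationary policy exists. With $W=V+F$, equation (2) becomes

$$W(q)=\min_{q\le y\le q_{max}}\Big\{sI_{\{y>q\}}+w(y-q)+G(y)+\delta E\,W((y-H)^+)\Big\},\tag{3}$$

where

$$G(y)=F(y)-\delta E\,F(y-H)+\delta\beta E(H-y)^+.\tag{4}$$

Thus overcharging acts as a holding cost. It is a difference of convex functions, however, and need not be convex.

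### 3.1 Computability of optimal recharging policies

The vehicle starts with an empty battery. A policy assigns a feasible recharging amount to each finite sequence of past legs.

**Definition 1** *An instance is **noncomputable** if all of the following hold:*

*(a) for every optimal policy, no algorithm decides from the sequence of past legs whether that policy stops;*

*(b) no algorithm decides, given a rational level $q$, whether passing is optimal at $q$;*

*(c) no optimal stationary policy has a stopping region that is a finite union of intervals.*

The instance is fixed in this definition, so the algorithms that it excludes include those written for that instance alone. We first show that none of this occurs when $w$ is linear.

**Theorem 1** *Let Assumption 1 hold with $w(r)=\gamma r$. There is an algorithm that partitions $[0,q_{max}]$ into finitely many intervals and assigns to each either the instruction to pass or one level to recharge to, such that the resulting policy is optimal from every initial level. All endpoints and levels are algebraic numbers.*

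**Proof.** See Appendix A1. ■

With linear $w$, a stop erases the fine detail of the arrival level. With nonlinear $w$, the best departure level varies with the arrival level, so a stop can multiply a small deviation by a constant. The next section uses this to do arithmetic.

## 4 Noncomputable recharging policies

We describe a game that simulates a counter machine, place the game on the axis of charge levels, and then construct costs under which optimal recharging is the same as winning the game.

### 4.1 A game of stopping and passing

The game has *gates* $1,\dots,N$. Gate $i$ has a rational *multiplier* $m_i>0$, a *pass set* $P_i\subseteq[0,1]$, and lists of pass successors and stop successors. A position is a pair $(i,\xi)$ with $\xi\in[0,1]$. The driver has two possible moves.

- The driver may **pass** if $\xi\in P_i$. An opponent then picks a pass successor $j$, and play continues from $(j,\xi)$.
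- The driver may **stop** if $m_i\xi\le1$. The opponent then picks a stop successor $j$, and play continues from $(j,m_i\xi)$.

The driver loses if no move is allowed, and wins if the opponent has no successor to pick or if play never ends. A move is *winning* if it begins a winning strategy.

A two-counter machine has instructions of two kinds. One increments a counter. The other branches on whether a counter is zero, and decrements it if it is not. Such machines simulate every Turing machine when input $e$ is presented as the counter values $(2^e,0)$ (Minsky (1967)). There are also two disjoint computably enumerable sets such that no decidable set contains one and avoids the other (Rogers (1967)). We can therefore fix a machine with two halting instructions, labeled 0 and 1, for which no decidable set separates

$$U_a=\{n\ge1:\text{the machine started at }(n,0)\text{ reaches halting instruction }a\},\qquad a=0,1.$$

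Let $\lambda_1,\lambda_2>1$ be multiplicatively independent rationals, such as $1+2^{-t}$ and $1+3^{-t}$ for an integer $t\ge1$. We encode counter values $(n_1,n_2)$ by $\lambda_1^{-n_1}\lambda_2^{-n_2}$, and let $\Xi$ be the set of these codes. Let $e_1,e_2$ be positive integers and $M_k=\lambda_k^{e_k}$.

The gates are listed in Table 1. They include two copies of the machine, numbered 0 and 1. In copy $a$, halting instruction $a$ is *bad* and the other halting instruction is *good*.

| Gate | Multiplier | Pass set | Pass successors | Stop successors |
|---|---|---|---|---|
| Gate 1 | $M_2$ | codes with $n_1<e_1$, $n_2<e_2$ | none | gate 2 |
| Gate 2 | $M_1$ | $[0,1]$ | gate 1 | gate 2 |
| $Z_k$, $k=1,2$ | $\lambda_{3-k}$ | $\{1\}$ | none | $Z_k$ |
| Relay to an instruction | 1 | $\emptyset$ | none | that instruction |
| Increment counter $k$ | $1/\lambda_k$ | $\emptyset$ | none | next instruction |
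| Test counter $k$ | $\lambda_k$ | $[0,1]$ | $Z_k$; relay to the zero branch | the nonzero branch |
| Good halt | 1 | $\emptyset$ | none | itself |
| Bad halt | $\lambda_1$ | $\emptyset$ | none | itself |
| Decision gate $D$ | 1 | $[0,1]$ | relay to the start of copy 0 | start of copy 1 |
| Initial gate $S$ | $1/\lambda_1$ | $\emptyset$ | none | $S$; $D$ |

Table 1: Gates of the game

At every gate other than 1 and 2, we add gate 2 as a stop successor, and also as a pass successor if the pass set is $[0,1]$. The gates $Z_k$ and the relays are numbered immediately after gate 2. Every pass successor then has a smaller index than its gate. The number $N$ does not depend on $\lambda_k$ or $e_k$.

**Lemma 1** *At position $(D,\lambda_1^{-n})$ with $n\ge1$, passing is winning if and only if $n\notin U_0$, and stopping is winning if and only if $n\notin U_1$. The driver wins from $(S,1)$.*

**Proof.** See Appendix A1. ■

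### 4.2 Representing the game by charge levels

Fix a sign $\sigma$, which will be $+1$ for convex $w$ and $-1$ for concave $w$. Define

$$d=4\lceil\max_i m_i\rceil,\qquad B=d(N+1),\qquad R=2^{N+2}B,$$

$$x_i=2^iB\quad(1\le i\le N),\qquad y_i=R+\sigma di\quad(0\le i\le N).$$

The level $x_i+\xi$ with $|\xi|\le1$ represents position $(i,|\xi|)$. A level is *idle* if its distance from every $x_i$ is at least 2.

A driver who stops at level $x$ is meant to recharge to level $Y(x)$, where

$$Y(x)=\begin{cases}y_0+\sigma,&x\le x_1-2,\\ y_i+\sigma m_i(x-x_i),&|x-x_i|\le1,\\ y_i+\sigma d/2,&x_i+2\le x\le x_{i+1}-2,\end{cases}\tag{5}$$

for $1\le i\le N$, with $x_{N+1}=\infty$. On the remaining intervals, $Y$ is interpolated linearly. Then $\sigma Y$ is continuous and nondecreasing, and the range of $Y$ is an interval $[\underline y,\bar y]\subset(R-B,R+B)$. The values of $Y$ at idle levels are called *anchors*. They include $\underline y$ and $\bar y$.

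Let $\Omega$ consist of the anchors, the levels $x_i+\xi$ with $|\xi|\in P_i$, and the levels $y_i+\xi$ with $|\xi|\le\min\{1,m_i\}$, for $1\le i\le N$. Put $\bar x=R-B$. At a level $x\le\bar x$, passing is *legal* if $x\in\Omega$, and recharging to $Y(x)$ is *legal* if $Y(x)\in\Omega$. No other action is legal. At $x_i+\xi$ these are exactly the moves allowed in the game. At an idle level, the only legal action is to recharge to the anchor $Y(x)$.

Let $\mathcal L$ be the following set of legs:

- $x_i-x_j$ for each pass successor $j$ of gate $i$;
- $y_i-x_j$ for each stop successor $j$ of gate $i$;
- $y_0-x_S$.

In each difference, the first term is the leg's *origin* and the second is its *target*. All these legs are multiples of $d$ in $[2B,R+B]$. Since the distribution is stationary, any leg can occur at any level. The next lemma shows that a leg is harmless when it occurs away from its origin.

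**Lemma 2** *Let $y\in\Omega$ and $h\in\mathcal L$. Then $y-h\le\bar x$. The leg $h$ has a unique origin $o$ and target $x_j$. If $|y-o|\le1$, then $y-h=x_j+(y-o)$. Otherwise, $y-h$ is idle.*

**Proof.** See Appendix A1. ■

### 4.3 Costs that enforce the game

Fix a rational $b\ge R+B$ and let $X=[-b,\bar x]$. We construct a value $v(x)$ for arriving at level $x$ and a value $u(y)$ for departing at level $y$, so that exactly the legal actions are tight. A continuous piecewise polynomial has *no concave kink* if its left derivative never exceeds its right derivative. Such a function on a bounded interval becomes convex when a large multiple of $y^2$ is added.

**Lemma 3** *Let $w$ be a rational polynomial such that $\sigma w$ is strictly convex on $[0,b+\bar y]$. For every sufficiently large rational $s$, there are pi&#8203;ecewise polynomials $v$ on $X$ and $u$ on $[0,\bar y]$, with rational data and degree at most $\deg w$, such that $v$ is continuously differentiable, $u$ is continuous with no concave kink, and:*

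*(i) $u(x)\ge v(x)$ for $x\in[0,\bar x]$, with equality if and only if $x\in\Omega$;*

*(ii) $s+w(y-x)+u(y)\ge v(x)$ for $x\in X$ and $x^+\le y\le\bar y$, with equality if and only if $y=Y(x)\in\Omega$;*

*(iii) $s+w(y-x)+v(y)>v(x)$ for $x\le y$ in $X$.*

*If $w''$ is a constant $\omega$, then $v''=\omega(1-Y')$ wherever $Y'$ exists, and $u''=\omega(1/m_i-1)$ inside the interval of $\Omega$ around $y_i$.*

**Proof.** See Appendix A1. ■

Now consider any discounted problem in which the controller at state $x$ chooses $y\ge x$, pays $sI_{\{y>x\}}+w(y-x)+G(y)$, and moves to a state $x'$ determined by $y$ and a leg drawn from a fixed finite distribution. Suppose that its state space contains $X$ and that the minimum in its Bellman equation is attained.

**Definition 2** *The problem **realizes the game** if there are a function $v$ and a constant $c_0$ for which the slack*

$$\rho(x,y)=sI_{\{y>x\}}+w(y-x)+G(y)+\delta E\,v(x')-v(x)-c_0$$

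*has the following properties:*

*(i) $\rho\ge0$, and for $x\in X$ it vanishes exactly at the legal actions;*

*(ii) from each $y\in\Omega$, every leg $h\in\mathcal L$ has positive probability and leads to $y-h$, and every other leg leads to $[-b,0]$;*

*(iii) under every policy of finite cost, $\delta^t$ times the expected value of $v$ at the state after $t$ legs tends to zero.*

**Lemma 4** *A problem that realizes the game and starts from a level in $[-b,0]$ is noncomputable.*

**Proof.** See Appendix A1. ■

### 4.4 Noncomputable instances of the recharging problem

It remains to produce a suitable $G$ from a convex overcharging cost. Take $\sigma=1$, and take $b$ so large that $A=(1-\alpha)b-\alpha\bar y$ satisfies

$$\bar y+R+B<A<b-\bar y.\tag{6}$$

Measure energy in units of $q_{max}/(b+\bar y)$, and measure levels from a point $b$ units above empty. The battery range is then $[-b,\bar y]$, and overcharging begins at $-A$. In these coordinates,

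$$x'=\max\{y-H,-b\},\qquad G(y)=F(y)-\delta E\,F(y-H)+\delta\beta E(H-b-y)^+.\tag{7}$$

Let $s,u,v$ be given by Lemma 3 in these units. Our distributions will be supported on $\mathcal L$ together with some legs of length at least $A$. Then $X$ is closed under all transitions, and parts (ii) and (iii) of Definition 2 hold. By Lemma 3, part (i) also holds as soon as, for some $c_0$,

$$G(y)+\delta E\,v(x')-c_0\ \begin{cases}=u(y),&y\in\Omega,\\ \ge u(y),&0\le y\le\bar y,\\ >v(y),&-b\le y<0.\end{cases}\tag{8}$$

The term $-\delta E\,F(y-H)$ supplies the nonconvexity needed to meet this condition.

**Theorem 2** *Fix $q_{max}$, $\alpha$, $\delta$, and a nonlinear $w$ as in Assumption 1. There are $s$, $\beta$, $f$, and a distribution of $H$, satisfying Assumption 1, for which the recharging problem is noncomputable. The optimal cost $V(0)$ of this instance is rational.*

**Proof.** See Appendix A1. ■

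Together, Theorems 1 and 2 give a dichotomy. Under Assumption 1, a cost $w$ admits computable optimal policies for all choices of the other data if and only if it is linear.

The function $f$ in Theorem 2 has many pieces, and one might suspect that they cause the difficulty. The next theorem shows that the simplest cost functions suffice.

**Theorem 3** *Fix $q_{max}$, $\alpha$, and $\delta$ as in Assumption 1, and let $w(r)=\gamma r+\kappa r^2$ with rational $\gamma\ge0$ and $\kappa>0$. There are rational $s,\beta,k>0$ and a distribution of $H$ as in Assumption 1 for which the recharging problem with $f(z)=kz$ is noncomputable.*

**Proof.** See Appendix A1. ■

Here the entire machine is stored in the distribution of the legs. The main obstacle is that $G$ is piecewise linear, whereas multiplying a deviation by more than one requires a value function with negative curvature. Gates 1 and 2 have large multipliers so that they can supply this curvature to all gates, including themselves.

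## 5 Model extensions

We now consider paths of finite length (Section 5.1) and inventory control with economies of scale (Section 5.2).

### 5.1 Finite paths

If problem (2) is truncated after $T$ legs, a policy consists of finitely many real numbers, and its cost is a semialgebraic function of them. The truncated problem can therefore be solved exactly, because the first-order theory of the real field is decidable (Tarski (1951)). The truncation error is $O(\delta^T)$, so policies within any given $\varepsilon>0$ of optimal are computable.

It also follows that if exactly one of passing and stopping is optimal at a level $q$, then every sufficiently long truncation selects it. However, there is no effective bound on how far ahead the driver must look.

**Corollary 1** *In the instances of Theorems 2 and 3, there is no computable function $T(q)$ of the rational level $q$ with the following property: whenever exactly one of passing and stopping is optimal at $q$, it is also the only optimal one of the two in the problem truncated after $T(q)$ legs.*

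**Proof.** See Appendix A1. ■

### 5.2 Inventory control with concave ordering costs

The classical single-item model with backlogging and zero lead time is

$$V(x)=\min_{y\ge x}\big\{C(y-x)+E\,\ell(y-H)+\delta E\,V(y-H)\big\},\qquad x\in\mathbb R.\tag{9}$$

Here $H$ is the demand in one period, $C$ is the ordering cost, and $\ell$ is the holding and backlogging cost. Definition 1 applies with zero initial inventory and with ordering in place of stopping.

**Theorem 4** *For every rational $\delta\in(0,1)$, there is a noncomputable instance of (9), with rational data, in which:*

*(i) demands are independent and uniformly distributed on a finite set of positive numbers;*

*(ii) $C$ is concave and nondecreasing with $C(0)=0$, and consists of a fixed cost, two quadratic pieces, and a linear tail;*

*(iii) $\ell$ is nonnegative, convex, and piecewise quadratic, with $\ell(0)=0$ and $\ell(z)\to\infty$ as $|z|\to\infty$.*

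**Proof.** See Appendix A1. ■

The cost assumptions are of the kind used by Porteus (1971). Without his assumption on the demand distribution, it is not only the generalized $(s,S)$ form that can fail. There may be no computable optimal policy of any form.

## 6 Conclusions and future work

For the discounted stochastic recharging problem under Assumption 1, we have determined exactly which costs $w$ guarantee a computable optimal policy. Linear costs always admit a policy with finitely many thresholds, and every nonlinear cost admits an instance with no computable optimal policy. The same obstruction occurs in single-item inventory control with concave ordering costs. In these models, general results must either restrict the data further or settle for approximation.

Two questions remain open. Our constructions use either an overcharging cost or a concave ordering cost, so they do not cover a fixed plus convex ordering cost with only a convex holding cost. They also use atoms in the distribution of $H$, and we do not know whether the phenomenon persists when $H$ has a density.

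## Appendix A1: Supplemental proofs

### Proof of Lemma 1

We first show that, for $\xi>0$, the driver wins from $(2,\xi)$ if and only if $\xi\in\Xi$. Play from this position remains in gates 1 and 2. Each stop multiplies $\xi$ by $M_1>1$ or $M_2>1$, so play is finite, and a win must end with a pass at gate 1. In that case $\xi M_1^iM_2^j$ is a code for some $i,j\ge0$, and hence so is $\xi$. Conversely, from a code the driver subtracts $e_1$ from the first counter and $e_2$ from the second as often as possible, and then passes at gate 1.

Consequently, the added successor gate 2 is harmless after a move that produces a code, and it defeats any move that produces another positive number.

From $(Z_k,\xi)$ with $\xi\in\Xi$, the driver can only multiply by $\lambda_{3-k}$ and must eventually pass at 1. By multiplicative independence, the driver wins if and only if counter $k$ is zero. At a code, a good halt is won. A bad halt is lost, because repeated multiplication by $\lambda_1$ eventually ceases to be allowed.

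Consider a test of counter $k$ at a code. If the counter is positive, passing loses because the opponent picks $Z_k$, whereas stopping is allowed and decrements the counter. If the counter is zero, then $\lambda_k\xi\notin\Xi$, so stopping is either not allowed or loses at gate 2. Passing then survives both $Z_k$ and gate 2.

Thus the driver must follow the run of the machine, and can do so, while the opponent gains nothing by leaving the run. From the start of copy $a$ with code $\lambda_1^{-n}$, the driver therefore wins exactly when the run never reaches the bad halt, that is, when $n\notin U_a$. This proves the claims about $D$.

Since $U_0\cap U_1=\emptyset$, every position $(D,\lambda_1^{-n})$ is won. Stopping at every visit to $S$ therefore wins from $(S,1)$.

### Proof of Lemma 2

We have $y-h\le\bar y-2B<\bar x$. If $y=y_i+\sigma d/2$, then $y-h\equiv d/2\pmod d$, so $y-h$ is idle.

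Every other point of $\Omega$ has the form $z+\xi$, where $|\xi|\le1$ and $z$ is some $x_k$ or $y_k$. Since $z-h$ is a multiple of $d\ge4$, the level $y-h$ is idle unless $z-h=x_l$ for some $l$. There are four cases.

- Let $z=x_k$ and $h=x_i-x_j$ with $j<i$. Then $2^k+2^j=2^i+2^l$, so $\{k,j\}=\{i,l\}$ as multisets. Hence $k=i$ and $l=j$.
- Let $z=y_k$ and $h=y_i-x_j$. Then $|x_l-x_j|=d|k-i|<B$, so $l=j$ and $k=i$.
- Let $z=x_k$ and $h=y_i-x_j$. Then $z-h\le R/2-(R-B)<0$, which is impossible.
- Let $z=y_k$ and $h=x_i-x_j$. Then $z-h>R-B-R/4>R/4=x_N$, which is impossible.

Thus $z-h$ is some $x_l$ only when $z$ is the origin of $h$. This also shows that the origin and target are unique.

### Proof of Lemma 3

Define

$$v(x)=-\int_0^xw'(Y(t)-t)\,dt,\qquad x\in X.$$

This function is piecewise polynomial and continuously differentiable. The map $Y$ takes $X$ onto $[\underline y,\bar y]$, and on that interval we define

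$$K(Y(t))=v(t)-w(Y(t)-t).$$

The right side is constant on every interval where $Y$ is constant, so $K$ is well defined. It is continuous and piecewise polynomial. Where $Y'\ne0$, differentiation gives

$$K'(y)=-w'\big(y-Y^{-1}(y)\big).\tag{10}$$

Hence $K$ has kinks only at anchors. As $y$ increases through an anchor, $Y^{-1}$ jumps upward if $\sigma=1$ and downward if $\sigma=-1$. Since $\sigma w'$ is increasing, $K'$ jumps upward in both cases.

For $x,t\in X$, we have

$$w(Y(t)-x)+K(Y(t))-v(x)=\int_t^x\big[w'(Y(z)-z)-w'(Y(t)-z)\big]\,dz.\tag{11}$$

Both $\sigma Y$ and $\sigma w'$ are nondecreasing, so the integrand is nonnegative for $z>t$ and nonpositive for $z<t$. The integral is therefore nonnegative. Because $\sigma w'$ is strictly increasing and $Y$ is continuous and monotone, it vanishes if and only if $Y(x)=Y(t)$.

Let $\pi$ be zero on $\Omega$ and equal to $(y-a)(a'-y)$ on each bounded gap $(a,a')$ of $\Omega\cup\{-1\}$. On $[0,\bar y]$, the function $\pi$ is nonnegative, vanishes exactly on $\Omega$, and has no concave kink. Let $p$ be the polynomial of degree at most two with $p(\bar x)=v(\bar x)$, $p'(\bar x)=v'(\bar x)$, and $p(\underline y)=K(\underline y)$. With $\tau(y)=(y-\bar x)/(\underline y-\bar x)$, set

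$$u(y)=\pi(y)+\begin{cases}v(y),&0\le y\le\bar x,\\ p(y)-s\tau(y)^2,&\bar x\le y\le\underline y,\\ K(y)-s,&\underline y\le y\le\bar y.\end{cases}$$

This function is continuous. Its left derivative at $\underline y$ tends to $-\infty$ as $s$ grows, so it has no concave kink for large $s$.

Part (i) is immediate. Part (iii) holds for large $s$ because $v$ and $w$ are bounded and do not depend on $s$. It implies (ii), with strict inequality, for $y\le\bar x$. For $y\ge\underline y$, part (ii) follows from (11) and the definition of $\pi$.

For $\bar x\le y<\underline y$, let $L$ be a Lipschitz constant of $y\mapsto w(y-x)+p(y)$ that is valid for all $x\in X$. Since $1-\tau^2\ge1-\tau$,

$$s+w(y-x)+u(y)\ge w(\underline y-x)+K(\underline y)+\Big(\frac{s}{\underline y-\bar x}-L\Big)(\underline y-y).$$

By (11), this exceeds $v(x)$ for large $s$, which completes (ii).

The formulas for the second derivatives follow from the definition of $v$ and from (10).

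### Proof of Lemma 4

Sum the definition of $\rho$ along a trajectory with discount weights. By Definition 2(iii), any policy of finite cost started at $x$ has cost

$$v(x)+\frac{c_0}{1-\delta}+E\sum_{t\ge0}\delta^t\rho_t,\tag{12}$$

where $\rho_t\ge0$ is the slack of its action after $t$ legs.

Call a level in $X$ *safe* if it is idle or represents a position from which the driver wins. At an idle level take the legal action, and at any other safe level take any winning move. By Lemma 2 and Definition 2(ii), the next level is idle, or represents a successor of that winning move, or represents $(S,1)$. Each of these is safe, the last by Lemma 1. Every such policy therefore has zero slack forever and is optimal by (12).

It follows that, from a safe level, every optimal policy has zero slack after every finite sequence of legs, since each sequence has positive probability. Such a policy takes only legal actions. Restricting it to the legs that represent the opponent's choices gives a winning strategy in the game.

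Because minima are attained, every optimal action begins an optimal policy. Hence, at a safe level that represents a position, the optimal actions are exactly the winning moves.

The initial level is idle. For $n\ge1$, consider the leg $y_0-x_S$, followed by $n-1$ legs $y_S-x_S$, followed by the leg $y_S-x_D$. Before each of these legs there is only one legal action. Every optimal policy therefore arrives at

$$z_n=x_D+\sigma^{n+1}\lambda_1^{-n}.$$

By Lemma 1, it must stop there if $n\in U_0$ and pass if $n\in U_1$. An algorithm for its decisions would separate $U_0$ from $U_1$, which proves Definition 1(a).

Passing is optimal at the rational level $z_n$ exactly when $n\notin U_0$. The set $U_0$ is undecidable, which proves (b).

Finally, $z_n$ is monotone along even $n$ and along odd $n$. Membership of $z_n$ in a finite union of intervals is thus eventually periodic in $n$, and hence decidable. This proves (c).

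### Proof of Theorem 1

Absorb the linear cost by replacing $F(q)$ with $F(q)+\gamma q^+$ and $w$ with zero. Choose the unit of energy so that $q_{max}$, all legs, and all breakpoints of $F$ are integers. Then $G$ is a polynomial on each interval between consecutive integers. With $J(y)=G(y)+\delta E\,W((y-H)^+)$, equation (3) reads

$$W(q)=\min\Big\{J(q),\ s+\min_{q\le y\le q_{max}}J(y)\Big\}.$$

Consider the optimal policy that passes whenever passing is optimal, and otherwise recharges to the largest minimizer of $J$ on $[q,q_{max}]$. Let $y^*>q$ be one of its targets, and suppose that $y^*$ is not an integer. Then $y^*$ is a local minimizer of $J$, and $J(y)>J(y^*)$ for all $y>y^*$.

Depart at level $y^*$ and follow the policy until the battery is empty or the next stop occurs. Every leg is at least 1, so this gives a finite tree of leg sequences. Let $\mathcal T$ contain the empty sequence and the sequences after which the policy passes at a positive level. For a sequence $a$, write $|a|$ for its length and $\Sigma a$ for its sum.

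For $y$ near $y^*$, use the same decisions and the same targets at the leaves. This is feasible because each target strictly exceeds its arrival level. The same sequences empty the battery, because $y^*$ is not an integer. Therefore, near $y^*$,

$$J(y)\le\Phi(y)+\text{constant},\qquad \Phi(y)=\sum_{a\in\mathcal T}\delta^{|a|}\Pr(a)\,G(y-\Sigma a),$$

with equality at $y^*$. It follows that, on the unit interval containing $y^*$, the polynomial $\Phi$ is nonconstant and $\Phi'(y^*)=0$.

There are finitely many trees and unit intervals. We can thus compute a finite set $\mathcal Y$ of algebraic numbers that contains every target: take the integers in $[0,q_{max}]$ and the critical points in $[0,q_{max}]$ of all the nonconstant polynomials $\Phi$.

Restricting targets to $\mathcal Y$ does not change $W$. On the levels $(\mathcal Y+\mathbb Z)\cap[0,q_{max}]$, the restricted problem is a finite discounted Markov decision process with algebraic data. Solving it by enumeration of stationary policies gives $W(0)$ and the values of $J$ on $\mathcal Y$.

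Finally,

$$W(q)=\min\Big\{J(q),\ s+\min_{y\in\mathcal Y,\ y\ge q}J(y)\Big\},$$

and $J$ on $[i,i+1]$ depends only on $W$ on $[0,i]$. Proceeding upward in $i$ computes both functions as piecewise polynomials with algebraic data. Comparing the two terms gives the required partition.

### Proof of Theorem 2

A nonlinear polynomial that is convex on an interval is strictly convex there, so Lemma 3 applies. Take $\lambda_1=2$, $\lambda_2=3$, and $e_1=e_2=1$, and use the coordinates of Section 4.4. Let $H$ be uniform on $\mathcal L\cup\{A,\,b+\bar y\}$, and let $p$ be the probability of each value.

On $[0,\bar y]$, put $g(y)=u(y)-\delta E\,v(x')$. For the leg $b+\bar y$ we have $x'=-b$, and for every other leg $x'=y-H$. Since $v$ is continuously differentiable, $g$ has no concave kink. Choose a rational $\mu>0$ such that $g(y)+\delta p\mu y^2/2$ is convex.

For a large rational $\Theta$, define

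$$\varphi(y)=\begin{cases}0,&y\le0,\\ g(y)-g(0)+\delta p\mu y^2/2+\Theta y,&0\le y\le\bar y.\end{cases}$$

This function is convex and nondecreasing. Define $F_0$ and $F_1$ on $(-\infty,\bar y]$ by

$$F_0(y)=\int_{-\infty}^y\min\{(t+A)^+,\bar y\}\,dt,\qquad F_1(y)=\varphi(y)+\delta p\sum_{h\in\mathcal L}F_1(y-h),$$

where $F_1=0$ on $(-\infty,0]$. The recursion terminates because the legs are positive. It expresses $F_1$ as a finite nonnegative combination of right translates of $\varphi$.

Hence $F=\mu F_0+F_1$ is convex and piecewise polynomial, vanishes below $-A$, and is increasing above $-A$. Thus $f(z)=F(z-A)$ satisfies Assumption 1.

Let $y\in[0,\bar y]$. By (6), the functions $F_0(y)$ and $F_0(y-h)$, $h\in\mathcal L$, are affine in $y$ with slope $\bar y$. Also $F(y-A)=\mu y^2/2$ and $F(y-b-\bar y)=0$. Only the leg $b+\bar y$ causes a shortage. Substitution in (7) gives

$$G(y)=g(y)+\big[\Theta+\mu\bar y(1-\delta p|\mathcal L|)-\delta p\beta\big]y+\text{constant}.$$

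Choose $\beta$ to make the bracket zero, and let $c_0$ be the constant. Then the left side of (8) equals $u$ on all of $[0,\bar y]$.

On $[-b,0]$, the terms involving $F_1$ vanish, so

$$G'(y)\le\mu\bar y-\delta p\beta\le\mu\bar y-\Theta.$$

The Lipschitz constants of $v(y)$ and $E\,v(x')$ do not depend on $\Theta$. For large $\Theta$, the function $G(y)+\delta E\,v(x')-c_0-v(y)$ is therefore strictly decreasing on $[-b,0]$. Its value at 0 is $u(0)-v(0)\ge0$, so the last line of (8) holds.

The problem thus realizes the game, and Lemma 4 applies to the empty battery $-b$. By (12) and $F(-b)=0$, the optimal cost from an empty battery is $v(-b)+c_0/(1-\delta)$, which is rational.

### Proof of Theorem 3

Take $\lambda_1,\lambda_2\le1+\delta/4$. Choose $e_1$, and then $e_2$, so large that

$$\frac{4N}{\delta M_1}+\frac{M_1}{\delta M_2}\le\frac1{16}.\tag{13}$$

Use the coordinates of Section 4.4, and let $\omega=w''>0$ in these coordinates.

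*The legs.* Let $\mathcal J$ consist of 0, the endpoints of the components of $\Omega$, and the midpoints of the gaps between consecutive components. Put $\mathcal J^\circ=\mathcal J\setminus\{0,\bar y\}$. Besides $\mathcal L$, we use two kinds of legs.

- The *long* legs are $b+j$ for $j\in\mathcal J$. The legs $b$ and $b+\bar y$ each have probability $1/8$, and the others each have probability $\eta=\delta/(64|\mathcal J^\circ|)$.
- The *medium* legs are $A+j$ for $j\in\mathcal J\setminus\{0\}$. They share the probability that is left over.

We first choose the probabilities $p_h$, $h\in\mathcal L$, to match curvatures. We then distribute the medium probability to match slopes.

*Matching curvatures.* Call a nondegenerate interval component of $\Omega$ a *window*. By Lemma 3, $u''=\omega\theta_I$ inside a window $I$, where $\theta_I=1-m_i$ if $I$ is centered at $x_i$ and $\theta_I=1/m_i-1$ if it is centered at $y_i$.

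Let $\mathcal L_I$ be the set of legs whose origin is the center of $I$, and let $m(h)$ be the multiplier of the gate at the target of $h$. For $y$ inside $I$, the second derivative of $v(x')$ is:

- $\omega(1-m(h))$ for $h\in\mathcal L_I$;
- zero for a long leg that empties the battery;
- $\omega$ for every other leg, since $x'=y-H$ is then idle.

No point of $\mathcal J$ lies inside $I$, so the probability $Q_I$ that the battery is not emptied is constant there. It depends only on the long legs and lies in $[1/2,1]$. Consequently, $g(y)=u(y)-\delta E\,v(x')$ is affine on $I$ if

$$\sum_{h\in\mathcal L_I}p_h\,m(h)=Q_I-\theta_I/\delta.\tag{14}$$

Each window has one *principal* leg. For the window centered at $x_2$, it is the leg with target $x_1$. For every other window, it is the leg with target $x_2$. Give the nonprincipal legs of $\mathcal L$ equal probabilities with total $1/16$. Their targets have multipliers at most $5/4$, so they contribute less than $1/4$ to the left side of (14).

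Since $\theta_I\le\delta/4$, the right side of (14) is at least $1/4$. The equation therefore determines a positive rational probability for the principal leg of $I$. For the window at $x_2$, the right side is at most $M_1/\delta$, so this probability is at most $M_1/(\delta M_2)$. For each other window, $\theta_I\ge-1$, so it is at most $2/(\delta M_1)$.

There are at most $2N$ windows. By (13), the total probability $p_{\mathcal L}$ of $\mathcal L$ is at most $1/8$. This leaves more than $1/2$ for the medium legs.

*Matching slopes.* Give the leg $A+j$ probability $t_j$ for $j\in\mathcal J^\circ$, and give $A+\bar y$ the remainder. Let $g_0$ denote $g$ when all $t_j$ are zero. Medium legs lead to $[-b,0]$, where $v$ is a single quadratic. Hence, on $[0,\bar y]$,

$$g(y)=g_0(y)-\delta\omega y\sum_{j\in\mathcal J^\circ}t_j(\bar y-j)+\text{constant}.\tag{15}$$

The function $g_0$ is Lipschitz, and by (14) it is affine on each component of $\Omega$. There is therefore a continuous piecewise linear function $\psi\ge g_0$, with rational data and breakpoints in $\mathcal J$, that equals $g_0$ on $\Omega$. To obtain it, assign sufficiently large values at 0 and at the midpoints of the gaps. Let $\Delta_j$ be the jump of $\psi'$ at $j$.

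With $F(y)=k(y+A)^+$, equations (6) and (7) give, on $[0,\bar y]$,

$$G(y)=k(1-\delta p_{\mathcal L})y-\delta k\sum_{j\in\mathcal J^\circ}t_j(y-j)^++\delta\beta\sum_{j\in\mathcal J}\Pr(H=b+j)(j-y)^++\text{constant}.$$

Let $p_+=1/8+\delta/64$. By (15), the first two lines of (8) hold if

$$\delta\beta\eta-\delta kt_j=\Delta_j\qquad(j\in\mathcal J^\circ),\tag{16}$$

$$k(1-\delta p_{\mathcal L})-\delta\beta p_+=\psi'(0+)-\delta\omega\sum_{j\in\mathcal J^\circ}t_j(\bar y-j).\tag{17}$$

Indeed, these equations say that $G-g$ and $\psi-g_0$ differ by a constant.

Fix a large rational $k$, solve (16) for $t_j$, and substitute in (17). This gives a linear equation for $\beta$, in which the coefficient of $\beta$ tends to $-\delta p_+$ as $k\to\infty$. Its solution is rational, and

$$\frac\beta k\to\frac{1-\delta p_{\mathcal L}}{\delta p_+},\qquad t_j\to\eta\,\frac{1-\delta p_{\mathcal L}}{\delta p_+}>0.$$

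The limits of the $t_j$ sum to at most $1/8$. Thus, for large $k$, we have $\beta>0$ and all probabilities are positive.

*Levels below zero.* On $[-b,0)$ every long leg causes a shortage, so $G'\le k-\delta\beta(p_++1/8)$. Moreover,

$$\frac{\delta\beta(p_++1/8)}{k}\to(1-\delta p_{\mathcal L})\Big(1+\frac1{8p_+}\Big)\ge\frac78\cdot\frac{17}9>1.$$

Hence $G'\to-\infty$ uniformly on this interval, while the Lipschitz constants of $v(y)$ and $E\,v(x')$ remain bounded. At $y=0$, the left side of (8) is at least $u(0)\ge v(0)$. The last line of (8) therefore holds for large $k$, and Lemma 4 completes the proof.

### Proof of Theorem 4

Take $\sigma=-1$, $\lambda_1=2$, $\lambda_2=3$, $e_1=e_2=1$, and $b=\bar y+R+B$. Then $Y(x)=\bar y$ for $x\le0$. Apply Lemma 3 to the polynomial $-r^2$, and call the resulting objects $s,u_0,v_0$. Let $H$ be uniform on $\mathcal L\cup\{b\}$, and let $p$ be the probability of each value.

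*The ordering cost.* For positive rationals $\mu$ and $\gamma$ to be chosen, let

$$w(r)=\gamma r-r^2-\mu\big((r-b)^+\big)^2\qquad(0\le r\le b+\bar y),$$

and continue $w$ along its tangent beyond $b+\bar y$. Put $C(r)=sI_{\{r>0\}}+w(r)$, which is concave. Define

$$u(y)=u_0(y)-\gamma y,\qquad v(x)=v_0(x)-\gamma x-\mu\big((\bar y-x-b)^+\big)^2.$$

The difference between the two sides of Lemma 3(i) is unchanged. The difference in Lemma 3(ii) increases by

$$\mu\Big[\big((\bar y-x-b)^+\big)^2-\big((y-x-b)^+\big)^2\Big]\ge0.$$

This vanishes at $y=Y(x)$, because either $x\le0$ and $Y(x)=\bar y$, or $x>0$ and both terms are zero. Thus parts (i) and (ii) of Lemma 3 hold for $w,u,v$, with the same cases of equality.

On $[0,\bar y]$, the function $g(y)=u(y)-\delta E\,v(y-H)$ equals

$$u_0(y)-\delta E\,v_0(y-H)+\delta p\mu(\bar y-y)^2+\text{an affine function}.$$

The first two terms have no concave kink. Choose $\mu$ so that $g$ is convex, and then choose $\gamma$ so that $w$ is nondecreasing.

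*Extension to all inventory levels.* Let $M$ exceed the Lipschitz constants of $w$ and $v$. Let $\hat y$ be the point of $[0,\bar y]$ nearest to $y$, and extend $u$ to $\mathbb R$ by $u(y)=u(\hat y)+M|y-\hat y|$. The function

$$\tilde v(x)=\inf_{r\ge0}\{C(r)+u(x+r)\}$$

is finite and Lipschitz.

We claim that $\tilde v\ge v$ on $X$. For actions with $y=x+r\in[0,\bar y]$, this is Lemma 3. An order to a level $y$ outside $[0,\bar y]$ is improved by replacing $y$ with $\hat y$. For no order at $x<0$, we have $u(x)\ge v(0)+M|x|\ge v(x)$.

Extend $v$ to $\mathbb R$ by continuing $\tilde v-v$ as a constant beyond each end of $X$. The extension is Lipschitz and satisfies

$$C(y-x)+u(y)\ge v(x)\qquad\text{for all }y\ge x.\tag{18}$$

*The holding and backlogging cost.* Let $\Theta$ be a rational greater than the sum of $M$ and the Lipschitz constants of $g$ and the extended $v$. Extend $g$ to a convex function $\varphi$ on $\mathbb R$, with slope $-\Theta$ below 0 and slope $\Theta$ above $\bar y$. Set

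$$\ell(z)=\frac{\varphi(z+b)-(1-p)\Theta z}{p}.$$

Then $G(y)=E\,\ell(y-H)=\varphi(y)+\chi(y)$, where

$$\chi(y)=\sum_{h\in\mathcal L}\varphi(y-h+b)-\frac{1-p}{p}\,\Theta\,(y-EH).$$

The function $\chi$ is convex. For $y\in[0,\bar y]$ and $h\in\mathcal L$, we have $y-h+b\ge\bar y$. Since $|\mathcal L|=(1-p)/p$, it follows that $\chi$ is a constant $c_0$ on $[0,\bar y]$. By convexity, $\chi\ge c_0$ everywhere.

Therefore $G(y)+\delta E\,v(y-H)-c_0$ equals $u(y)$ on $[0,\bar y]$. By the choice of $\Theta$, it exceeds $u(y)$ elsewhere. Together with (18) and Lemma 3, this proves Definition 2(i). Definition 2(ii) is immediate.

The function $\ell$ is convex and piecewise quadratic. It has a constant negative slope below $-b$ and slope $\Theta$ above $\bar y-b$. It thus has a rational minimizer $z^*\in[-b,\bar y-b]\subset[-b,0]$. Subtract $\ell(z^*)$ from $\ell$, which changes only $c_0$.

Now all costs are nonnegative, and $|v|$ is at most a constant times $1+\ell$. Under a policy of finite cost, the discounted expected value of $\ell$ after $t$ periods tends to zero. This gives Definition 2(iii).

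The value function is finite and nonnegative. It is Lipschitz, because $G$ is Lipschitz and the available order quantities do not depend on the state. Since $G(y)\to\infty$ as $y\to\infty$ and $C$ is lower semicontinuous, the minimum in (9) is attained.

Lemma 4 now applies with initial level $z^*$. Translating the inventory axis so that $z^*=0$ gives the stated instance.

### Proof of Corollary 1

Suppose that such a function $T$ exists. Given $n$, let $q_n$ be the rational charge level that corresponds to $z_n$ in the proof of Lemma 4. By Tarski's theorem, we can decide whether passing is optimal at $q_n$ in the problem truncated after $T(q_n)$ legs.

In the untruncated problem, only stopping is optimal at $q_n$ if $n\in U_0$, and only passing is optimal if $n\in U_1$. The procedure would therefore separate $U_0$ from $U_1$, which is impossible.
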